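\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Spare observations as replications:\\ overlap chains and minimax bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

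\begin{document}
\maketitle

\begin{abstract}
Let $\theta$ be the mean of a symmetric $[-1,1]$-valued statistic of $r$
independent and identically distributed observations.  Exactly unbiased
estimation of $\theta^k$ can require $kr$ observations, that is, $k$ complete
replications of the statistic.  We study how much of this requirement remains
when the aim is a uniformly small bias.

With $n=r+m$ observations, a fixed signed average over chains of overlapping
subsets estimates any product of $k$ such means with bias at most
$\exp\{-m^2/(2kr)\}$, under every distribution.  For a continuous function of
$\theta$, we bound the minimax bias, in the worst case over statistics, from
above and below in terms of polynomial approximation.  The lower bound
concerns interior subintervals and applies to all estimators.  For $s>0$ not
an even integer, the bounds show that the minimax bias for $|\theta|^s$ has
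exact order $(1+m/\sqrt r)^{-s}$, for all $r$ and $m$.  In this sense, a
further replication costs about $\sqrt r$ observations rather than $r$.

As $r\to\infty$, a weakly continuous, non-affine functional of the sampling
distribution has vanishing minimax bias if and only if $m/\sqrt r\to\infty$.
For Wasserstein-Lipschitz functionals, we find the worst-case rate up to a
squared logarithm.  The estimators can have large variance.  A version with
controlled weights recovers the distribution of $\theta$ across $G\ge2$
independent samples.  When $\alpha r\le m\le r$ for a fixed $\alpha>0$, it
attains the minimax Wasserstein rate $r^{-1/2}+(\log G)^{-1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many properties of a statistical procedure are nonlinear in its sampling
distribution.  Examples include the cumulants of an estimator, the probability
that several repetitions of a test all reject, and the absolute difference
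between the expected errors of two learning algorithms.  We ask how small the
bias in estimating such a property can be, uniformly over bounded procedures
and data distributions.

Let $Z_1,\ldots,Z_n$ be independent observations from an unknown distribution
$P$ on a measurable space $\cZ$.  Write $[n]=\{1,\ldots,n\}$ and
$Z_I=(Z_i:i\in I)$.  Throughout, a \emph{kernel} is a symmetric measurable
function $h:\cZ^r\to[-1,1]$.  Its sampling distribution $Q_{h,P}$ is the law
of $h(Z_1,\ldots,Z_r)$, and its mean is $\theta=\theta_h(P)$.  We put
\[
 n=r+m,\qquad \kappa=1+\frac{m}{\sqrt r},
\]
and call $m\ge0$ the number of spare observations.  The letters $c$ and $C$
denote positive absolute constants, which may change between occurrences.

The exact theory is due to \citet{Halmos1946}.  A product of $k$ kernel means
has an unbiased estimator when $n\ge kr$.  This condition cannot be relaxed in
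general: for the product kernel on Bernoulli$(p)$ observations,
$\theta^k=p^{kr}$ has degree $kr$.  The same boundary governs the subset ANOVA
of \citet{Zhang2026}.  That theory averages $h_1(Z_I)h_2(Z_J)$ over pairs of
subsets with a given overlap.  It needs $n\ge2r$, so that every overlap down
to zero occurs.  When $n<2r$, any two $r$-subsets intersect, and no second
independent evaluation of the kernel is available.

For a real functional $\Psi$ of distributions on $[-1,1]$, define the minimax
bias
\begin{equation}\label{eq:minimax-bias}
 \cB_{r,m}(\Psi)
 =\sup_{\cZ,h}\ \inf_T\ \sup_P
 \left|\E_PT(Z_1,\ldots,Z_n)-\Psi(Q_{h,P})\right|.
\end{equation}
The infimum is over all statistics that are integrable under every $P$.  They
may depend on $h$ and use the raw observations in any way.  When the target is
$\psi(\theta)$ for a function $\psi$ on $[-1,1]$, we write $\cB_{r,m}(\psi)$.

Independent replications provide a benchmark.  For continuous $\psi$ and
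$0<a\le1$, let
\[
 \cE_k(\psi;a)=\min_{\deg p\le k}\ \max_{|x|\le a}|\psi(x)-p(x)|,
 \qquad \cE_k(\psi)=\cE_k(\psi;1).
\]
Given $k$ independent values of a $\{-1,1\}$-valued statistic, the
expectations of estimators are exactly the polynomials in $\theta$ of degree
at most $k$.  The smallest maximal bias is then $\cE_k(\psi)$.  Splitting the
sample into blocks supplies $k=\lfloor n/r\rfloor$ replications.  Our main
theorem shows that the relevant degree is instead of order $\kappa$.  For
example,
\begin{equation}\label{eq:intro-rate}
 \frac{c}{1+m/\sqrt r}\le\cB_{r,m}(|x|)\le\frac{C}{1+m/\sqrt r}
 \qquad\text{for all }r\ge1,\ m\ge0.
\end{equation}
With $n=1.01r$, the bias therefore has order $r^{-1/2}$, although the sample
contains only one block.

The upper bound replaces pairs of overlapping subsets by chains of $k$
subsets.  The chain moments define a polynomial that is bounded on the complex
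unit disc, which permits extrapolation to a chain of disjoint subsets.  The
lower bound hides about $\kappa^2$ signs in the distribution when $m\le r$.  A
typical $r$-sample can read a positive fraction of them, whereas no $n$-sample
can read more than half.  Changing one sign moves the mean of a majority vote
by order $1/\kappa$.

Earlier work near the boundary $n=2r$ has concentrated on variances.
\citet{EfronStein1981} proved that the jackknife with $m=1$ is biased upward.
For $n\ge2r$, \citet{WangLindsay2014} and \citet{FuchsEtAl2013} give unbiased
estimators of the variance of a U-statistic.  \citet{XuZhuShao2022} turn to
resampling with replacement when $r>n/2$.  General subsampling theory for the
whole sampling distribution assumes $r/n\to0$ \citep{PolitisRomano1994}.  For
$r=1$, the link between bias and polynomial approximation is well established
\citep{Paninski2003,JiaoHan2020}, as is the use of moment-matching priors
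\citep{CaiLow2011}.  We are not aware of an earlier determination of the order
of \eqref{eq:minimax-bias} for nonsmooth targets and growing $r$.

Several of our tools come from other subjects.  Square-root thresholds for
polynomial extrapolation occur in approximate inclusion--exclusion
\citep{LinialNisan1990}, and the extremal problem in
Section~\ref{sec:chains} is of the type studied by \citet{BorweinEtAl2013}.
The count $r+k\sqrt r$ also describes the cost of $k$ search iterations in a
quantum walk on $r$-subsets \citep{Ambainis2007,MagniezEtAl2011}.  The usual
passage from quantum algorithms to polynomials doubles the degree
\citep{BealsEtAl2001}, so it does not reach $n<2r$.  Our lower bound uses
additive secret sharing \citep{BenalohLeichter1990}; the connection between
secret sharing and approximate degree is developed by
\citet{BogdanovEtAl2016}.

There are four results, all for $[-1,1]$-valued kernels.
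\begin{itemize}
\item A product of $k$ kernel means can be estimated with bias at most
$\exp\{-m^2/(2kr)\}$, using weights that depend only on $k$, $r$, and $m$.
\item The minimax bias for a continuous function of $\theta$ has upper and
lower bounds in terms of polynomial approximation.  They give the exact order
$\kappa^{-s}$ for $|\theta|^s$ and for H\"older balls of order $s$, whenever
$s>0$ is not an even integer.
\item As $r\to\infty$, every weakly continuous, non-affine functional of the
sampling distribution has the same threshold for vanishing minimax bias,
namely $m/\sqrt r\to\infty$.
\item Controlled weights yield a risk bound for recovering the distribution of
$\theta$ from many samples.  The bound has the minimax order when
$\alpha r\le m\le r$ for a fixed $\alpha>0$.
\end{itemize}

Sections~\ref{sec:chains}--\ref{sec:populations} present these results in
turn.  The appendices contain the lower-bound constructions and the remaining
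proofs.

\section{Overlap chains and products of means}
\label{sec:chains}

Fix $k\ge2$ and kernels $h_1,\ldots,h_k$ on $\cZ^r$, with means
$\theta_1,\ldots,\theta_k$.  Put $D=(k-1)r$.

\subsection{Chain averages}

Consider a table with $k$ rows and $r$ columns, and join every two vertically
adjacent cells by a link.  There are $D$ links.  Cutting $d$ of them divides
the columns into $r+d$ segments.  If the segments receive distinct labels from
$[n]$, then row $a$ carries an $r$-subset $I_a$ of labels.

\begin{definition}[Chain average]
For $0\le d\le\min(m,D)$, let $\widehat\eta_d$ be the average of
\[
 h_1(Z_{I_1})h_2(Z_{I_2})\cdots h_k(Z_{I_k})
\]
over all choices of $d$ links and all assignments of distinct labels to the
resulting segments.
\end{definition}

For $k=2$, this is the overlap average of \citet{Zhang2026} with overlap
$r-d$.  The expectation $\eta_d=\E\widehat\eta_d$ is the same for every
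$n\ge r+d$, so it is defined for all $0\le d\le D$.  Our target is
$\eta_D=\theta_1\cdots\theta_k$.  When $m<D$, the chain averages supply only
$\eta_0,\ldots,\eta_m$.

\subsection{A bounded generating polynomial}

\begin{proposition}
\label{prop:disc}
For every $P$, the polynomial
\begin{equation}\label{eq:F}
 F(z)=\sum_{d=0}^D\binom Dd(1-z)^dz^{D-d}\eta_d
\end{equation}
satisfies $F(0)=\theta_1\cdots\theta_k$ and $|F(z)|\le1$ for all complex $z$
with $|z|\le1$.
\end{proposition}

\begin{proof}
The value at zero is $\eta_D$.  On the complex Hilbert space $L^2(P^r)$, let
$M_a$ be multiplication by $h_a$, and let $\mathsf E_i$ integrate out the
$i$th argument.  Define
\[
 R_z=\prod_{i=1}^r\{zI+(1-z)\mathsf E_i\}.
\]
Each $\mathsf E_i$ is an orthogonal projection.  The $i$th factor acts as $1$
on its range and as $z$ on its orthogonal complement.  Hence
$\norm{R_z}\le1$ for $|z|\le1$.  Also, $\norm{M_a}\le1$.

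It remains to verify that
\begin{equation}\label{eq:operator}
 F(z)=\int M_1R_zM_2R_z\cdots R_zM_k1\ dP^r.
\end{equation}
Expand the $D$ factors in the $k-1$ copies of $R_z$.  Interpret a choice of
$\mathsf E_i$ in the $a$th copy as a cut in column $i$ between rows $a$ and
$a+1$.  A choice of $d$ cuts has coefficient $(1-z)^dz^{D-d}$.  Its integral
is the expected product of the kernels when an observation is redrawn from $P$
at each cut and retained across every other link.  Summing over the
$\binom Dd$ choices gives $\binom Dd\eta_d$, which proves
\eqref{eq:operator}.
\end{proof}

The chain arrangement is what keeps this argument in $L^2$.  Perturbing one
base subset separately for each of many kernels would produce a product of
functions $R_zh_a$, and would require control of their higher moments.

\subsection{The product estimator}

Suppose that $m<D$.  Let $\delta_0$ be the indicator of zero on
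$\{0,\ldots,D\}$, and let $q$ be its least-squares approximation on this set
by a polynomial of degree at most $m$.  Since $\binom{D-j}d$ has degree $d$ in
$j$, there are unique real numbers $c_0,\ldots,c_m$ with
\begin{equation}\label{eq:weights}
 q(j)=\sum_{d=0}^mc_d\binom{D-j}d\Big/\binom Dd.
\end{equation}
Set $T_k=\sum_{d=0}^mc_d\widehat\eta_d$.  If $m\ge D$, set
$T_k=\widehat\eta_D$, which is unbiased.  For $k=1$, let $T_1$ be the usual
U-statistic.

\begin{theorem}[Products of kernel means]
\label{thm:product}
For all $k,r\ge1$, $m\ge0$, all $[-1,1]$-valued kernels $h_1,\ldots,h_k$, and
every $P$,
\begin{equation}\label{eq:product-bound}
 |\E_PT_k-\theta_1\cdots\theta_k|\le\exp\left(-\frac{m^2}{2kr}\right).
\end{equation}
When $m<D$, the right-hand side can be replaced by the smaller number
$\exp\{-(m+1)^2/(2D+1)\}$.
\end{theorem}

\begin{proof}
Only the case $m<D$ requires proof.  Write $F(z)=\sum_{j=0}^Df_jz^j$.
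Proposition~\ref{prop:disc} and Parseval's identity give
$\sum_jf_j^2\le1$, and $f_0$ is the target.  Substituting
$z^j=\sum_d\binom{D-j}d(1-z)^dz^{D-d}$ and comparing with \eqref{eq:F} yields
\[
 \eta_d=\sum_{j=0}^Df_j\binom{D-j}d\Big/\binom Dd.
\]
Thus $\E T_k=\sum_jf_jq(j)$.  By the Cauchy--Schwarz inequality, the absolute
bias is at most $\norm{q-\delta_0}_2$.

Let $e_0,\ldots,e_D$ be the orthonormal polynomials for counting measure on
$\{0,\ldots,D\}$.  They are normalized Hahn polynomials with both parameters
zero.  Their norm formula \citep[Section~9.5]{KoekoekEtAl2010} gives
\[
 e_i(0)^2=\frac{(2i+1)(D!)^2}{(D+i+1)!\,(D-i)!}=b_i-b_{i+1},
 \qquad b_i=\prod_{l=1}^i\frac{D+1-l}{D+l}.
\]
Therefore $\norm{q-\delta_0}_2^2=1-\sum_{i\le m}e_i(0)^2=b_{m+1}$.  Apply
$(1-t)/(1+t)\le e^{-2t}$ with $t=(2l-1)/(2D+1)$ to each factor.  This gives
$b_{m+1}\le\exp\{-2(m+1)^2/(2D+1)\}$.  Finally, $2D+1\le2kr$.
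\end{proof}

For a concrete case, take $r=1000$ and $k=3$.  Exact unbiasedness can require
$n=3000$.  With $n=1200$, the bias of $T_3$ is below $5\times10^{-5}$ for all
kernels and distributions.

\section{Minimax bias for functions of a mean}
\label{sec:exchange}

\subsection{Comparison with independent replications}

\begin{theorem}[Spare observations as replications]
\label{thm:main}
There is an absolute constant $c>0$ such that the following statements hold
for all $r\ge1$, $m\ge0$, and continuous $\psi:[-1,1]\to\R$.
\begin{enumerate}
\item With $k=\lfloor m/(2\sqrt r)\rfloor$,
\begin{equation}\label{eq:main-upper}
 \cB_{r,m}(\psi)\le\cE_k(\psi)+2e^{-k/2}\norm\psi_\infty.
\end{equation}
This bound is achieved by one function of the array $(h(Z_I):|I|=r)$, which
does not otherwise depend on $h$.
\item For every integer $N\ge1$ and every $0<a<1$,
\begin{equation}\label{eq:main-lower}
 8\,\cB_{r,m}(\psi)
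 \ge\cE_N(\psi;a)-2\exp\left\{-\frac{c(1-a)N}{\kappa}\right\}\cE_N(\psi).
\end{equation}
This remains true if the supremum in \eqref{eq:minimax-bias} is restricted to
finite sample spaces and kernels with at most three values.
\end{enumerate}
\end{theorem}

Suppose that the approximation errors on $[-a,a]$ and $[-1,1]$ are comparable.
The second term in \eqref{eq:main-lower} is then absorbed by taking $N$ to be
a large constant multiple of $\kappa$.  Both bounds now involve degrees of
order $\kappa$.

\begin{corollary}[Exact rates]
\label{cor:rates}
Let $s>0$ not be an even integer.  There are positive constants $c_s$ and
$C_s$ such that, for all $r\ge1$ and $m\ge0$,
\[
 c_s\left(1+\frac m{\sqrt r}\right)^{-s}
 \le\cB_{r,m}(|x|^s)
 \le C_s\left(1+\frac m{\sqrt r}\right)^{-s}.
\]
The supremum of $\cB_{r,m}(\psi)$ over the unit H\"older ball of order $s$ has
the same order.
\end{corollary}

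Here the H\"older norm controls the derivatives through order
$l=\lceil s\rceil-1$ and the $(s-l)$-H\"older constant of the last one.

\begin{proof}
Jackson's theorem gives $\cE_k(\psi)\le C_s(1+k)^{-s}$ on the H\"older ball
\citep[Chapter~7]{DeVoreLorentz1993}.  Since $1+k\ge\kappa/3$ in
\eqref{eq:main-upper}, the upper bounds follow.  The ball contains a positive
multiple of $|x|^s$.  By \citet{Bernstein1938}, $N^s\cE_N(|x|^s)$ has a finite
positive limit.  Homogeneity gives $\cE_N(|x|^s;1/2)=2^{-s}\cE_N(|x|^s)$.
Apply \eqref{eq:main-lower} with $a=1/2$ and $N=\lceil A_s\kappa\rceil$, where
$2e^{-cA_s/2}\le2^{-s-1}$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $p(x)=\sum_{j\le k}p_jx^j$, and write $\norm p_\infty$ for its norm on
$[-1,1]$.  The unit disc lies in the ellipse with foci $\pm1$ whose semiaxes
sum to $1+\sqrt2$.  Bernstein's growth inequality therefore bounds $|p|$ on
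the unit circle by $(1+\sqrt2)^k\norm p_\infty$.  By Parseval's identity,
\begin{equation}\label{eq:coefficients}
 \sum_{j=0}^k|p_j|
 \le\sqrt{k+1}\,(1+\sqrt2)^k\norm p_\infty\le4^k\norm p_\infty.
\end{equation}
Take $p$ to be a best approximation to $\psi$, so that
$\norm p_\infty\le2\norm\psi_\infty$.  Use the estimator
$p_0+\sum_{j=1}^kp_jT_j$, with all kernels equal to $h$.  Since
$m^2\ge4k^2r$, each $T_j$ has bias at most $e^{-2k}$.  The result follows from
\eqref{eq:coefficients} and $4e^{-2}<e^{-1/2}$.
\end{proof}

\subsection{The lower bound}

A prior is a probability distribution on the unknown $P$.  For a prior $\Pi$,
write $\E_\Pi T=\int\E_PT\,d\Pi(P)$.  The next proposition gives an exact
linear relation that every statistic must satisfy.  It ties a prior with
$\theta=0$ to priors with $|\theta|\ge c/\kappa$.

\begin{proposition}[An exact relation between sample laws]
\label{prop:relation}
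For all $r\ge1$ and $m\ge0$, there are a finite set $\cZ$, a kernel
$h_0:\cZ^r\to\{-1,0,1\}$, finitely many priors $\Pi_j$, including $\Pi_0$, and
real numbers $\tau_j$ and $w_j$ with the following properties.
\begin{enumerate}
\item Under $\Pi_j$, the mean of $h_0$ equals $\tau_j$ almost surely.
Moreover, $\tau_0=0$ and $c/\kappa\le|\tau_j|\le1$ for $j\ne0$.
\item For every $T:\cZ^n\to\R$,
\begin{equation}\label{eq:relation}
 \E_{\Pi_0}T=\sum_{j\ne0}w_j\E_{\Pi_j}T,
 \qquad\text{and}\qquad\sum_{j\ne0}|w_j|\le3.
\end{equation}
\end{enumerate}
\end{proposition}

\noindent Appendix~\ref{app:priors} contains the construction.  We convert it
into a bound for a given $\psi$ by averaging over scales, a device used for
Jackson--Stechkin inequalities \citep{FoucartEtAl2009}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Write $\cB=\cB_{r,m}(\psi)$, and let $b,\delta>0$ with $b+\delta\le1$.  For
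$|u|\le b$ and $0\le x\le\delta$, the function $u+xh_0$ is a kernel.  Its mean
under $\Pi_j$ is $u+x\tau_j$.  Applying \eqref{eq:relation} to estimators
whose maximal bias approaches the infimum for this kernel gives
\begin{equation}\label{eq:difference}
 \Big|\psi(u)-\sum_{j\ne0}w_j\psi(u+x\tau_j)\Big|\le4\cB.
\end{equation}
Define $S_jg(u)=\delta^{-1}\int_0^\delta g(u+x\tau_j)\,dx$.  Averaging
\eqref{eq:difference} over $x$ shows that
\[
 \cE_N(\psi;b)\le4\cB+\sum_{j\ne0}|w_j|\,\cE_N(S_j\psi;b).
\]
Let $p$ be a best approximation of degree $N$ to $\psi$ on
$[-b-\delta,b+\delta]$, and put $g=\psi-p$.  The function $S_jp$ is a
polynomial of degree at most $N$.  On $[-b,b]$,
\[
 |(S_jg)'(u)|=\frac{|g(u+\delta\tau_j)-g(u)|}{\delta|\tau_j|}
 \le\frac{C\kappa}{\delta}\,\cE_N(\psi;b+\delta).
\]
By Jackson's theorem, an $L$-Lipschitz function on $[-b,b]$ is within $CL/N$
of a polynomial of degree at most $N$.  Hence, for an absolute constant $C_1$,
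\[
 \cE_N(\psi;b)\le4\cB+\frac{C_1\kappa}{N\delta}\,\cE_N(\psi;b+\delta).
\]
Choose $\delta=2C_1\kappa/N$ and apply this inequality
$t=\lfloor(1-a)/\delta\rfloor$ times, starting from $b=a$.  We obtain
$\cE_N(\psi;a)\le8\cB+2^{-t}\cE_N(\psi)$, which is also valid when $t=0$.
This proves \eqref{eq:main-lower}.
\end{proof}

\section{Functionals of the sampling distribution}
\label{sec:distribution}

Theorem~\ref{thm:product} allows different kernels in different rows.  It
therefore applies to products of moments of $Q_{h,P}$, and through them to
general functionals.  Let $\cP$ be the set of probability distributions on
$[-1,1]$, with the weak topology.

\subsection{A common threshold}

A continuous affine functional on $\cP$ has the form $\int g\,dQ$, and
$g(h(Z_1,\ldots,Z_r))$ estimates it without bias.  All other continuous
functionals share one threshold.

\begin{theorem}[Threshold for continuous functionals]
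\label{thm:threshold}
Let $\Psi:\cP\to\R$ be continuous and not affine.  Along any sequence of pairs
$(r,m)$ with $r\to\infty$,
\[
 \cB_{r,m}(\Psi)\to0
 \quad\Longleftrightarrow\quad
 m/\sqrt r\to\infty.
\]
\end{theorem}

\begin{proof}[Proof of sufficiency]
The space $\cP$ is compact, and moments separate its points.  By the
Stone--Weierstrass theorem, $\Psi$ is a uniform limit of polynomials in
finitely many moments.  Each monomial in such a polynomial is a product of
means of kernels $h^l$.  By Theorem~\ref{thm:product}, its bias tends to zero
uniformly in $h$ and $P$ when $m/\sqrt r\to\infty$.
\end{proof}

\noindent Necessity is proved in Appendix~\ref{app:necessity}.  The condition
$r\to\infty$ is needed, because for fixed $r$ a polynomial functional is
exactly estimable at a finite $m$.

\subsection{Wasserstein-Lipschitz functionals}

Let $W_1(Q,Q')$ be the supremum of $\int g\,d(Q-Q')$ over $1$-Lipschitz
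functions $g$.  Functionals that are Lipschitz for $W_1$ include the mean
absolute deviation, the expected shortfall at a fixed level, and the $W_1$
distance from $Q$ to any fixed family of distributions.

\begin{theorem}[Rate for Lipschitz functionals]
\label{thm:wasserstein}
For all $r\ge1$ and $m\ge0$,
\[
 \frac c\kappa\le\sup_\Psi\cB_{r,m}(\Psi)\le\frac{C\log^2(1+\kappa)}{\kappa},
\]
where the supremum is over functionals on $\cP$ that are $1$-Lipschitz for
$W_1$.
\end{theorem}

\noindent See Appendix~\ref{app:wasserstein} for the proof.  Allowing the
target to depend on the entire distribution thus costs at most a squared
logarithm, compared with \eqref{eq:intro-rate}.

\section{Controlled weights and estimation from many samples}
\label{sec:populations}

The weights in \eqref{eq:weights} were chosen without regard to variance.
Small bias is most useful when estimates from many samples are averaged, and
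then the size of the weights matters.

\begin{proposition}[Controlled weights]
\label{prop:controlled}
Let $k,r,m\ge1$ and $0<\varepsilon<1$, with
$\log(1/\varepsilon)\le m^2/(42kr)$.  There is an estimator of
$\theta_1\cdots\theta_k$ whose bias is at most $2\varepsilon$ and whose
absolute value is at most $\varepsilon^{-7kr/m}$, for all kernels and
distributions.  For $k\ge2$, it is a linear combination of chain averages with
weights depending only on $k$, $r$, $m$, and $\varepsilon$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:controlled}.  For fixed $k$,
$\varepsilon$, and $m/r$, the bound on the estimator does not grow with $r$.

Now let $P_1,\ldots,P_G$ be drawn independently from an unknown prior $\Pi$,
and observe a sample of size $n$ from each.  The target is the law $\nu$ of
$\theta_h(P)$ under $\Pi$.  It might be the distribution of the power of a
test across studies, or of the expected error of a classifier across tasks.
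For binomial proportions, this problem is treated by \citet{TianEtAl2017} and
\citet{VinayakEtAl2019}.  Define
\[
 \cR_{r,m,G}=\sup_{\cZ,h}\ \inf_{\widehat\nu}\ \sup_\Pi\
 \E\,W_1(\widehat\nu,\nu).
\]

\begin{theorem}[Recovering a population of kernel means]
\label{thm:population}
For $1\le m\le r$ and $G\ge2$,
\[
 c\left(\frac1\kappa+\frac1{\sqrt{\log G}}\right)
 \le\cR_{r,m,G}
 \le C\left(\frac1\kappa+\sqrt{\frac{r}{m\log G}}\right).
\]
In particular, the risk has order $1/\kappa$ when $\log G\ge m$.  If
$m\ge\alpha r$ for a fixed $\alpha>0$, it has order
$r^{-1/2}+(\log G)^{-1/2}$, with constants depending on $\alpha$.
\end{theorem}

\noindent Appendix~\ref{app:population} gives the proof.  Consistent recovery
is thus possible for arbitrary bounded kernels as $r,G\to\infty$ with
$n=1.01r$.  If $m=O(\sqrt r)$ and $m\le r$, no number of samples suffices in
the worst case.

\section{Discussion}
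\label{sec:discussion}

Exact unbiasedness makes the orders of kernels add when their means are
multiplied.  Uniformly small bias is much cheaper.  The first $r$ observations
are needed once, and each further degree of polynomial approximation costs
about $\sqrt r$ more.  Corollary~\ref{cor:rates} shows that no estimator
improves this order in the worst case.

The results have several limits.  They assume bounded kernels, and they do not
give consistent estimation from a single sample with $n/r$ bounded.  The least
favorable kernels are artificial, so a particular statistic may admit a
smaller bias.  The lower bound \eqref{eq:main-lower} does not address
singularities at the endpoints of $[-1,1]$.  We also leave open whether the
logarithm in Theorem~\ref{thm:wasserstein} is necessary, and the order of
$\cR_{r,m,G}$ when $m=o(r)$ and $\log G=o(m)$.

\appendix

\section{Construction of the priors}
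\label{app:priors}

\subsection{Realizing a subset array by a known kernel}

Let $\Omega$ be a finite set with at least $r$ elements.  An array
$A=(A_B)$ assigns a value in $\{-1,0,1\}$ to each $r$-subset $B$ of $\Omega$.
Put $A_B=0$ when $|B|<r$, and let $\omega_1,\omega_2,\ldots$ be independent
uniform elements of $\Omega$.

\begin{lemma}
\label{lem:realization}
There are a finite set $\cZ$, a kernel $h_0:\cZ^r\to\{-1,0,1\}$, and a prior
$\Pi^A$ for every array $A$, such that:
\begin{enumerate}
\item under $\Pi^A$, the mean of $h_0$ is
$\E A_{\{\omega_1,\ldots,\omega_r\}}$ almost surely;
\item for every $T:\cZ^n\to\R$, there are functions $t_W$ such that, for all
$A$,
\[
 \E_{\Pi^A}T=\sum_{W\subseteq\Omega,\ |W|\le n}t_W\big((A_B)_{B\subseteq W}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\{-1,0,1\}$ with the integers modulo three.  Let $\cZ$ consist of
the pairs $(\omega,u)$, where $\omega\in\Omega$ and $u$ assigns a residue
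$u(B)$ to each $r$-subset $B$ containing $\omega$.  If the first components of
$r$ such pairs form an $r$-subset $B$, let $h_0$ be the sum of their residues
at $B$.  Otherwise set $h_0=0$.

Given $A$, choose $(u_\omega(B):\omega\in B)$ uniformly among the vectors with
sum $A_B$, independently for each $B$.  Let $P$ be uniform on
$\{(\omega,u_\omega):\omega\in\Omega\}$, and let $\Pi^A$ be the law of $P$.
The first assertion follows at once.

For the second, condition on the first components $\omega_1,\ldots,\omega_n$
of the sample, whose law does not depend on $A$.  Let $W$ be their set of
values.  If $B\not\subseteq W$, the sample shows at most $r-1$ of the residues
at $B$.  These are independent and uniform, whatever the value of $A_B$.  The
conditional law of the sample therefore depends only on
$(A_B)_{B\subseteq W}$.
\end{proof}

\subsection{A selection rule with a deterministic bound}

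Take $\Omega=[J]\times[M]$, and call the first component of an element its
category.  Write $N_a(B)$ for the number of elements of $B$ in category $a$.

\begin{lemma}
\label{lem:selection}
For all $r\ge1$ and $m\ge0$, there are a positive multiple $J$ of four, an
integer $M$, and a set $\Lambda(B)\subseteq[J]$ for each $r$-subset
$B\subseteq\Omega$, with the following properties.  Put
$\Lambda=\Lambda(\{\omega_1,\ldots,\omega_r\})$ if the $\omega_i$ are
distinct, and $\Lambda=\varnothing$ otherwise.
\begin{enumerate}
\item The law of $\Lambda$ is invariant under permutations of $[J]$.
\item For every $W\subseteq\Omega$ with $|W|\le n$, the set
$\bigcup_{B\subseteq W}\Lambda(B)$ has at most $J/2$ elements.
\item $\E\sqrt{|\Lambda|}\ge cJ/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $M=2r^2$, so that $\omega_1,\ldots,\omega_r$ are distinct with
probability at least $3/4$.  Both rules below treat the categories
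symmetrically, which gives property 1.  Let $J_0$ and $\lambda_0$ be large
absolute constants, specified below.  Let $J_1$ be the smallest multiple of
four that is at least $\max(J_0,16m^2/r)$.  Then $J_1\le C\kappa^2$.

\medskip
\noindent\emph{The case $r\ge\lambda_0J_1$.}
Put $J=J_1$ and $\lambda=r/J$.  For $t\in\{3,4\}$, define
\[
 H_t(B)=\{a\in[J]:N_a(B)\ge\lambda+t\sqrt\lambda\}.
\]
Call $B$ regular if $|H_3(B)|\le J/4$.  Set $\Lambda(B)=H_4(B)$ for regular
$B$, and $\Lambda(B)=\varnothing$ otherwise.

Property 2 is trivial if $W$ has no regular $r$-subset.  Otherwise fix one,
say $B_0$, and note that $|W\setminus B_0|\le m$.  If $a\in\Lambda(B)$ for
some $B\subseteq W$, then $N_a(W)\ge\lambda+4\sqrt\lambda$.  Thus either
$a\in H_3(B_0)$, or $W\setminus B_0$ has more than $\sqrt\lambda$ elements in
category $a$.  Since $J\ge16m^2/r$, the number of such categories is at most
\[
 \frac J4+\frac m{\sqrt\lambda}\le\frac J2.
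\]

For property 3, form the counts $N_a$ and the sets $H_t$ from
$\omega_1,\ldots,\omega_r$, counting repetitions.  Each $N_a$ is binomial,
with mean $\lambda$ and variance between $3\lambda/4$ and $\lambda$.
Chebyshev's inequality gives $\E|H_3|\le J/9$.  Let $\Phi$ be the standard
normal distribution function, and put $p_0=1-\Phi(5)$.  Since
$4/\sqrt{3/4}<5$, the Berry--Esseen theorem gives $\E|H_4|\ge p_0J$, provided
$\lambda_0$ is large enough.

Increasing functions of distinct multinomial counts have nonpositive
covariance \citep{JoagDevProschan1983}.  Hence $|H_3|$ and $|H_4|$ have
variance at most $J/4$.  For $J_0$ large enough, Chebyshev's inequality shows
that $|H_3|\le J/4$ and $|H_4|\ge p_0J/2$ hold together with probability at
least $3/4$.  After excluding repetitions,
\[
 \E\sqrt{|\Lambda|}\ge\tfrac12\sqrt{p_0J/2}\ge cJ/\kappa.
\]

\medskip
\noindent\emph{The case $r<\lambda_0J_1$.}
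Now $\sqrt r\le C\kappa$, so $n/\sqrt r=\sqrt r+m/\sqrt r\le C\kappa$.  Put
$J=4n$, and let $\Lambda(B)$ be the set of categories present in $B$.
Property 2 is immediate.  Each of the $r$ draws repeats an earlier category
with probability at most $1/4$.  By Markov's inequality, at least $r/4$
categories are present with probability at least $2/3$.  After excluding
repeated elements of $\Omega$, we obtain
$\E\sqrt{|\Lambda|}\ge(2/3-1/4)\sqrt r/2\ge cJ/\kappa$.
\end{proof}

\subsection{The linear relation (Proposition~\ref{prop:relation})}

\begin{proof}
Use the rule in Lemma~\ref{lem:selection}.  For $\sigma\in\{-1,1\}^J$, define
the array
\[
 A_B(\sigma)=\sign\sum_{a\in\Lambda(B)}\sigma_a,\qquad \sign0=0.
\]
For an integer $j$ with $|j|\le J/2$, draw $\sigma$ uniformly subject to
$\sum_a\sigma_a=2j$, and then draw $P$ from $\Pi^{A(\sigma)}$.  Call the
resulting prior $\Pi_j$.  By Lemma~\ref{lem:realization}, the mean of $h_0$ is
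$\E\,\sign\sum_{a\in\Lambda}\sigma_a$, with $\sigma$ held fixed.  By the
invariance of $\Lambda$, this is a number $\tau_j$ that depends only on $j$.

\medskip
\noindent\emph{Separation of the means.}
The sequence $\tau_j$ is odd and nondecreasing.  Thus $\tau_0=0$, and it is
enough to bound $\tau_1$ from below.  Fix $\sigma$ with sum zero, and condition
on $|\Lambda|=t\ge1$.  The sum $S=\sum_{a\in\Lambda}\sigma_a$ is a centered
hypergeometric variable on a lattice of spacing two.  It is symmetric and
unimodal, with variance at most $t$.  The interval $(-2\sqrt t,2\sqrt t)$ has
probability at least $3/4$ and contains at most $3\sqrt t$ lattice points.
Consequently, $\Pr(S\in\{-1,0\})\ge1/(4\sqrt t)$.

Change a uniformly chosen negative coordinate of $\sigma$ to $+1$.  This never
decreases $\sign S$.  If $S\in\{-1,0\}$, at least $t/2$ of the $J/2$ negative
coordinates belong to $\Lambda$.  Changing one of those increases $\sign S$ by
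at least one.  Averaging over $t$ gives
\[
 \tau_1=\tau_1-\tau_0\ge\frac{\E\sqrt{|\Lambda|}}{4J}\ge\frac c\kappa.
\]

\medskip
\noindent\emph{Polynomial dependence on $j$.}
Fix $T$.  By the two lemmas, $\E_{\Pi^{A(\sigma)}}T$ is a sum of functions,
each depending on at most $J/2$ coordinates of $\sigma$.  Under $\Pi_j$, the
probability that $u$ specified coordinates are positive and $v$ other
specified coordinates are negative is
\[
 \frac{(J/2+j)_u\,(J/2-j)_v}{(J)_{u+v}},
\]
where $(x)_u$ is a falling factorial.  Therefore $\E_{\Pi_j}T=p(j)$ for a
polynomial $p$ of degree at most $J/2$.

\medskip
\noindent\emph{Interpolation at zero.}
Put $\ell=J/4$ and write $\{p(j)+p(-j)\}/2=g(j^2)$, where $\deg g\le\ell$.
Express $g(0)=p(0)$ by Lagrange interpolation at the $\ell+1$ nodes
\[
 1,\quad 2^2,\quad 4^2,\quad\ldots,\quad(2\ell)^2.
\]
By Wallis's product, the weight of the first node is
$\prod_{i\le\ell}4i^2/(4i^2-1)\le\pi/2$.  The weight of $(2i)^2$ has absolute
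value
\[
 \frac1{4i^2-1}\prod_{\substack{1\le l\le\ell\\ l\ne i}}\frac{l^2}{|l^2-i^2|}
 =\frac1{4i^2-1}\cdot\frac{2(\ell!)^2}{(\ell-i)!\,(\ell+i)!}
 \le\frac2{4i^2-1}.
\]
The last bounds sum to at most one.  Dividing the weight of each node $j^2$
equally between $j$ and $-j$ gives \eqref{eq:relation}, with
$\sum_{j\ne0}|w_j|\le\pi/2+1<3$.
\end{proof}

\section{Proofs for functionals of the sampling distribution}

\subsection{Necessity of the threshold (Theorem~\ref{thm:threshold})}
\label{app:necessity}

\begin{proof}
By passing to a subsequence, it suffices to bound $\cB_{r,m}(\Psi)$ away from
zero when $m\le K\sqrt r$, with $K$ fixed and $r$ large.  Since $\Psi$ is not
affine, there are $Q_+,Q_-\in\cP$ for which the continuous function
\[
 \psi(t)=\Psi\left(\tfrac{1+t}2Q_++\tfrac{1-t}2Q_-\right),\qquad|t|\le1,
\]
is not affine.

\medskip
\noindent\emph{Reduction to a mean.}
Let $h$ be a kernel on a finite set.  Append two independent uniform variables
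on $[0,1)$ to each observation.  Summing them modulo one over $r$ observations
gives independent uniform variables $U$ and $V$.  Define a new kernel to be
the $V$-quantile of $Q_+$ if $U<(1+h)/2$, and the $V$-quantile of $Q_-$
otherwise.  The value of $\Psi$ at its sampling distribution is
$\psi(\theta_h(P))$.  Integrating an estimator over the appended variables
preserves its expectation.  Thus the minimax bias for $\psi(\theta_h)$ is at
most $\cB_{r,m}(\Psi)$.

\medskip
\noindent\emph{Two signs that are never seen together.}
Apply Lemma~\ref{lem:realization} with $\Omega=\{-1,1\}\times[M]$.  Let $S(B)$
be the sum of the first components in $B$.  For $\sigma\in\{-1,1\}^2$, put
\[
 A_B(\sigma)=\sigma_1\mathbf 1\{S(B)>m\}+\sigma_2\mathbf 1\{S(B)<-m\}.
\]
The mean of $h_0$ is $\rho(\sigma_1+\sigma_2)$, where $\rho$ is the
probability that $r$ draws are distinct and have $S>m$.  By the central limit
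theorem, $\rho\ge\rho_0:=\{1-\Phi(K)\}/2$ when $r$ and then $M$ are large.

Two $r$-subsets of a set of size at most $n$ have sums that differ by at most
$2m$.  Hence each term $t_W$ in Lemma~\ref{lem:realization} depends on at most
one of $\sigma_1,\sigma_2$.  It follows that
$\sum_\sigma\sigma_1\sigma_2\,\E_{\Pi^{A(\sigma)}}T=0$ for every $T$.  Applying
this identity to the kernels $u+xh_0$, with $0\le x\le1-|u|$, gives
\[
 |\psi(u+t)-2\psi(u)+\psi(u-t)|\le4\cB_{r,m}(\Psi)
 \qquad\text{for }|u|<1,\ 0<t\le2\rho_0(1-|u|).
\]
At least one of these second differences is nonzero.  To see this, subtract
from $\psi$ its chord between $-1$ and $1$, and change the sign if necessary
so that the maximum is positive.  At the largest maximizer $u$, the second
differences are strictly negative.  This $u$ and the range of $t$ do not
depend on $r$, which completes the proof.
\end{proof}

\subsection{The Lipschitz rate (Theorem~\ref{thm:wasserstein})}
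\label{app:wasserstein}

\begin{proof}
The lower bound is Corollary~\ref{cor:rates} with $s=1$.  For the upper bound,
subtract the value of $\Psi$ at the point mass at zero, so that $|\Psi|\le1$.
Put $k=\lfloor m/(2\sqrt r)\rfloor$.  We may assume that $k$ exceeds a large
absolute constant, since otherwise the zero estimator suffices.  Write
$Q=Q_{h,P}$ and $Qg=\int g\,dQ$.

\medskip
\noindent\emph{Exponentials.}
Let $g$ be real and measurable, with $|g|\le k/8$.  The Taylor polynomial of
degree $k$ approximates $e^{\mathrm iQg}$ within
$(k/8)^{k+1}/(k+1)!\le e^{-k}$.  Theorem~\ref{thm:product}, applied to
$8g(h)/k$, estimates $(Qg)^j$ with bias at most $(k/8)^je^{-2k}$ for $j\le k$.
Thus $e^{\mathrm iQg}$ has a complex-valued estimator with bias at most
$e^{-k}+e^{k/8-2k}\le2e^{-k}$.

\medskip
\noindent\emph{Haar coordinates.}
Let $L$ be the largest integer with $2^L\le k/(2\log k)$.  Divide $[-1,1]$
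into $2^L$ equal cells, and obtain $Q^\circ$ by moving the mass in each cell
to its midpoint.  Then $W_1(Q,Q^\circ)\le2^{-L}$.  Let $v$ range over the
$2^L-1$ dyadic subintervals that contain at least two cells.  Let $\chi_v$ be
$1$ on the left half of $v$, $-1$ on its right half, and zero elsewhere.  On
the midpoints, a $1$-Lipschitz function is a constant plus a combination of
the $\chi_v$, with coefficients bounded by the lengths $|v|$.  Therefore
\[
 |\Psi(Q^\circ)-\Psi(Q'^\circ)|\le\sum_v|v|\,|Q\chi_v-Q'\chi_v|.
\]
It follows that $\Psi(Q^\circ)=f((Q\chi_v)_v)$, where $f$ is $1$-Lipschitz for
this weighted $\ell^1$ metric.  Extend $f$ to the cube $[-1,1]^{2^L-1}$,
preserving the Lipschitz constant and the bound $|f|\le1$.  Then extend it by
reflection to have period four in every coordinate.

\medskip
\noindent\emph{Trigonometric approximation.}
Put $N=\lfloor k/(16L)\rfloor$.  A Jackson kernel is a probability density on
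the circle that is a trigonometric polynomial of degree at most $N$ and has
first absolute moment at most $C/N$ \citep[Chapter~7]{DeVoreLorentz1993}.
Convolve $f$ with this density in each coordinate.  Since $\sum_v|v|=2L$, the
uniform error is at most $CL/N$.  The result, evaluated at $(Q\chi_v)_v$, is
\[
 \sum_\xi\beta_\xi e^{\mathrm iQg_\xi},
 \qquad g_\xi=\frac\pi2\sum_v\xi_v\chi_v,
\]
where $|\beta_\xi|\le1$ and the $\xi_v$ are integers with $|\xi_v|\le N$.
There are at most $(2N+1)^{2^L}\le e^{k/2}$ terms.  Every point belongs to $L$
of the intervals $v$, so $|g_\xi|\le\pi NL/2\le k/8$.  Estimate each
exponential as above and take the real part of the sum.  The total bias is at
most
\[
 2^{-L}+\frac{CL}N+2e^{-k/2}\le\frac{C\log^2k}{k}.\qedhere
\]
\end{proof}

\section{Proofs for estimation from many samples}

\subsection{Controlled weights (Proposition~\ref{prop:controlled})}
\label{app:controlled}

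The argument combines duality with analytic continuation, as in work on
population recovery \citep{PolyanskiyEtAl2017}.  We use the two-constants
theorem for a radially slit disc \citep[Chapter~III]{GarnettMarshall2005}.  It
states that if $0<t<1$ and a polynomial $F$ satisfies $|F|\le B$ on the unit
disc and $|F|\le A\le B$ on $[t,1]$, then
\begin{equation}\label{eq:two-constants}
 |F(0)|\le A^\gamma B^{1-\gamma}
 \qquad\text{for }0<\gamma\le\frac2\pi\arcsin\frac{1-t}{1+t}.
\end{equation}

\begin{proof}
If $m\ge D=(k-1)r$, then $T_k$ is unbiased and bounded by one.  Assume that
$m<D$.  For any $\eta\in\R^{D+1}$, define $F_\eta$ by \eqref{eq:F}, and put
\[
 \norm\eta=\max\Big\{\max_{d\le D}|\eta_d|,\ \max_{|z|\le1}|F_\eta(z)|\Big\},
 \qquad|\eta|_m=\max_{d\le m}|\eta_d|.
\]
Let $t=1-m/(2D)$.  For $z\in[t,1]$, the coefficients in \eqref{eq:F} form a
binomial distribution with mean at most $m/2$.  Chernoff's bound gives
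\[
 A:=\max_{t\le z\le1}|F_\eta(z)|\le|\eta|_m+e^{-m/6}\norm\eta.
\]
The value $\gamma=m/(7kr)\le(1-t)/\pi$ is admissible in
\eqref{eq:two-constants}.  Put $H=\varepsilon^{1-1/\gamma}$.  The hypothesis
on $\varepsilon$ says that $He^{-m/6}\le\varepsilon$.  Hence
\[
 |F_\eta(0)|\le(HA)^\gamma(\varepsilon\norm\eta)^{1-\gamma}
 \le HA+\varepsilon\norm\eta
 \le H|\eta|_m+2\varepsilon\norm\eta.
\]
By the Hahn--Banach theorem, a linear functional dominated by a sum of two
seminorms is a sum of two functionals dominated by them separately.  There are
therefore real $c_0,\ldots,c_m$ such that
\[
 \sum_{d\le m}|c_d|\le H,\qquad
 \Big|F_\eta(0)-\sum_{d\le m}c_d\eta_d\Big|\le2\varepsilon\norm\eta
 \quad\text{for all }\eta.
\]
The chain moments satisfy $\norm\eta\le1$ by Proposition~\ref{prop:disc}.
Since $|\widehat\eta_d|\le1$ and $H\le\varepsilon^{-7kr/m}$, the estimator
$\sum_{d\le m}c_d\widehat\eta_d$ has both required properties.
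\end{proof}

\subsection{The minimax risk (Theorem~\ref{thm:population})}
\label{app:population}

\begin{proof}
\noindent\emph{Upper bound.}
We fit a distribution to estimated moments, following \citet{TianEtAl2017}.
Put
\[
 K=\left\lfloor\frac1{10}
 \min\left\{\frac m{\sqrt r},\sqrt{\frac{m\log G}r}\right\}\right\rfloor.
\]
If $K=0$, the bound follows from $W_1\le2$.  Otherwise, apply
Proposition~\ref{prop:controlled} with $\varepsilon=e^{-2K}$ to $\theta^k$,
for each $1\le k\le K$.  Its hypothesis holds because $84K^2\le m^2/r$.  The
estimators are bounded by $\exp(14K^2r/m)\le G^{1/4}$.

Let $\widehat\mu_k$ be the average of the $k$th estimator over the $G$
samples.  Since $m\le r$, we have $G^{-1/4}\le e^{-2K}$, and so
\[
 \E\Big|\widehat\mu_k-\int x^k\,d\nu\Big|\le2e^{-2K}+G^{-1/4}\le3e^{-2K}.
\]
From a countable dense subset of $\cP$, choose $\widehat\nu$ to minimize
$\max_{k\le K}|\widehat\mu_k-\int x^k\,d\widehat\nu|$ to within $e^{-2K}$.
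Then $\Delta=\max_{k\le K}|\int x^k\,d(\widehat\nu-\nu)|$ satisfies
$\E\Delta\le7Ke^{-2K}$.  Approximate each $1$-Lipschitz function vanishing at
zero by its best polynomial of degree $K$.  Jackson's theorem and
\eqref{eq:coefficients} give
$W_1(\widehat\nu,\nu)\le C/K+2\cdot4^K\Delta$.  The risk is thus at most
$C/K$, as required.

\medskip
\noindent\emph{The lower bound $c/\kappa$.}
Use Proposition~\ref{prop:relation}, and write $w_j=w_j^+-w_j^-$.  Taking
$T=1$ gives $\sum_jw_j=1$.  The measures $\Pi_0+\sum_jw_j^-\Pi_j$ and
$\sum_jw_j^+\Pi_j$ therefore have the same mass, which is at most two.  After
normalization, they are priors that induce the same law of the data, for every
$G$.  Put $\tau=\min_{j\ne0}|\tau_j|$.  The $1$-Lipschitz function
$(\tau-|\theta|)_+$ has mean at least $\tau/2$ under the first prior and mean
zero under the second.  Hence $\cR_{r,m,G}\ge\tau/4\ge c/\kappa$.

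\medskip
\noindent\emph{The lower bound $c/\sqrt{\log G}$.}
This is the usual obstruction in Gaussian deconvolution
\citep{CarrollHall1988}.  Take $P=N(\mu/\sqrt r,1)$ and
$h(z_1,\ldots,z_r)=\sign\sum_iz_i$, so that $\theta=2\Phi(\mu)-1$.  Let
$\varphi=\Phi'$ and $t=\sqrt{6\log G}\ge2$.  Compare the prior densities
$\varphi(\mu)$ and $\varphi(\mu)\{1+\sin(t\mu)\}$.

Under the first prior, the posterior of $\mu$ given one sample is normal, with
variance $(1+n/r)^{-1}\ge1/3$.  The likelihood ratio between the two sample
laws is one plus the posterior mean of $\sin(t\mu)$.  It thus differs from one
by at most $e^{-t^2/6}=1/G$.  The total variation distance for all $G$ samples
is at most $1/2$.

As a function of $\theta$, the quantity $\varphi(\mu)^2\sin(t\mu)$ has
derivative $\varphi(\mu)\{t\cos(t\mu)-2\mu\sin(t\mu)\}/2$, which is bounded by
$t$ in absolute value.  Its means under the two priors differ by
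$\int\varphi(\mu)^3\sin^2(t\mu)\,d\mu\ge c$.  The two laws of $\theta$ are
therefore at $W_1$ distance at least $c/t$.  Le Cam's two-point inequality
gives $\cR_{r,m,G}\ge c/t$.
\end{proof}

\end{document}
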